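\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,parskip}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Don't Stop at Linear Weights: Efficient Inference at Every Level and Effect Size for Pairwise Experiments with Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairing units before randomization raises power, but attrition breaks pairs. He\ss{} and Schmidt (2026) show that a randomization test weighting complete pairs and singletons by their precision dominates two $t$-tests, at a fixed level and for effects of order $n^{-1/2}$. We extend dominance to all valid symmetric tests, all levels and all effect sizes at once. We construct one feasible randomization test with exact size control. For every population with attrition and finite Fisher information, and every $\eta>0$, there is an $n_0$ with the following property. With $n\ge n_0$ pairs, our test is at least as powerful as any such competitor that has $(1-\eta)n$ pairs and whose power exceeds its level by $\eta$. The competitor may know the population and the constant effect. The inequality has no error term, and $n_0$ depends on neither the level nor the effect. The conclusion also holds against any fixed alternative with overlap, without smoothness or constant effects. Under finite information, the conjecture that the weighted estimator is efficient holds exactly for normal outcomes. For small effects, a suitable pairing analyzed with our test also dominates larger strata, however those are analyzed.
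\end{abstract}

\section{Introduction}

Pairwise randomization is attractive because it is the finest form of stratification, and Bai (2022) shows that a suitable pairing is optimal among stratified designs. Attrition has long been held against it. A regression with pair fixed effects discards the partner of every lost unit, and Glennerster and Takavarasha (2013) accordingly recommend larger strata. Bai et al.\ (2024) review this advice and the estimands involved.

He\ss{} and Schmidt (2026), henceforth HS, answer the objection by changing the analysis. They combine the complete-pair and singleton estimators with inverse-variance weights and use the result in a randomization test; Amro and Pauly (2017) give a related permutation test. The main result of HS, their Proposition 7, is that the weighted test dominates the paired and the two-sample $t$-test. They conjecture that their estimator is efficient among regular estimators and that dominance survives heterogeneous match quality. They leave the comparison with larger strata open.

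That result concerns two competitors and one asymptotic regime, in which the level and the power stay away from zero and one. It is silent about very small levels, as required by multiplicity corrections, and about very small probabilities of missing an effect. We ask whether a single test can be as good as every valid test in all these situations.

Earlier optimality results treat the regimes separately. For local effects at a fixed level, adaptation to an unknown distribution goes back to H\'ajek (1962), Stone (1975) and Bickel (1982). Athey et al.\ (2023) develop it for completely randomized experiments. For fixed alternatives, likelihood ratio tests have optimal error exponents (Hoeffding 1965; Bahadur and Raghavachari 1972; Tusn\'ady 1977). On finite alphabets, the exponent for testing against product laws is given by Tomamichel and Hayashi (2018). Kallenberg (1983) introduced an intermediate regime, in which Ducharme and Ledwina (2003) give an efficient adaptive two-sample test. Berrett (2024) treats a different problem for incomplete data, the nonparametric efficiency bound for means. We know of no earlier test, in a nonparametric model, that has been shown to be efficient uniformly in level, power and effect size.

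We make three contributions. First, we construct such a test (Proposition 6). The main step is a pair of matching finite-sample power bounds that hold for small and large effects alike. The ceiling on power adapts the tilting method of Shannon, Gallager and Berlekamp (1967). The test joins Hoeffding's statistic, on refining partitions as in Tusn\'ady (1977), to a score fitted by the method of Cox (1985) and Hyv\"arinen (2005). Second, we determine when the weighted estimator is efficient, and show that the weighted test can need far more pairs than ours (Proposition 4). Third, we compare pairs with larger strata (Proposition 7).

Section 2 describes the model, the tests and the power bounds. Section 3 gives the main result, Section 4 treats larger strata, and Section 5 concludes. Proofs are in the appendix.

\section{Setting}

\subsection{Model and data generating process}

There are $n$ i.i.d.\ blocks of $K$ units. Pairs are the case $K=2$; larger $K$ is needed only in Section 4. Each block receives an independent assignment $S$, uniform on a set $\cS=-\cS\subset\{\pm1\}^K$. Unit $j$ is treated if $D_j=(1+S_j)/2$ equals one. For pairs, $\cS=\{(1,-1),(-1,1)\}$. Write $M=|\cS|$, $\av{x_s}=M^{-1}\sum_{s\in\cS}x_s$ and $\|x\|^2=\av{x_s^2}$.

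Besides $S$ we observe $O=(X,R,Y)$. Here $X\in\mathbb R^d$ holds covariates, $R\in\{0,1\}^K$ marks the retained units, and $Y\in\mathbb R^K$ holds the outcomes, set to zero for lost units. Under the sharp null, with attrition unaffected by assignment, $O$ is independent of $S$. We call every such law of $(O,S)$ a \emph{null law}. An \emph{alternative} $Q$ is any other law with $S$ uniform on $\cS$.

\textbf{Constant effects.} Let $U=R\circ Y(0)$, where $\circ$ is the coordinatewise product. Let $Z=(X,R,U)$ have law $P$ and be independent of $S$. The law $Q_\tau$ is given by
\[Y=U+\tau R\circ D.\]
We assume $0<P(R=0)<1$, so that a whole block is sometimes lost. Attrition may depend on outcomes and covariates, and no moments are required. Variances and correlations that are drawn separately for each pair are covered, whether or not $X$ records them.

Let $\partial_jg=R_j\,\partial g/\partial U_j$ and $\partial_s=\sum_js_j\partial_j$. Following Huber (1981), define the Fisher information by
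\[J=\av{J_s},\qquad J_s=\sup_g\{2E\,\partial_sg(Z)-E\,g(Z)^2\},\]
where $g$ ranges over bounded functions with bounded continuous gradient. A small multiple of $\sum_js_j\arctan U_j$ shows that $J\in(0,\infty]$.

\textbf{The HS model.} Here $K=2$ and there are no covariates. The untreated outcomes have an exchangeable law $F$ with variance $\sigma^2\in(0,\infty)$ and correlation $r\in[0,1)$. Each unit is lost with probability $q\in(0,1)$, independently of everything else. (HS fix the attrition counts and note that this version has the same limits.) Their weighted estimator has asymptotic variance $4/(nJ_{\rm lin})$, where
\[J_{\rm lin}=\frac{2(1-q)(1-qr)}{\sigma^2(1-r)}.\]
Put $\Pi_\alpha(\mu)=\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2})$, with $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. At $\tau=h/\sqrt n$ their test has limiting power $\Pi_\alpha(h\sqrt{J_{\rm lin}}/2)$.

\subsection{Inference methods}

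A test, possibly randomized, is \emph{valid} at level $\alpha$ if it rejects with probability at most $\alpha$ under every null law. It is \emph{symmetric} if it is unchanged when all treatment labels are reversed. Both properties hold for the oracle weighted test of HS. Symmetry excludes one-sided tests, which no two-sided test can match on their own side.

\textbf{Score test.} Enumerate the functions $\cos(\omega'o)$ and $\sin(\omega'o)$ with $\omega$ rational. Multiply the $i$th one by $(2i)^{-1}(1+|\omega|_1)^{-2}$, and let $f$ be the vector of the first $n$. Then $f$ has Euclidean norm at most one. So do its first and second derivatives along vectors with entries in $[-1,1]$. With $\lambda=n^{-1/10}$, set
\[\hat G=\frac1n\sum_{p=1}^nf(O_p)f(O_p)',\qquad \hat m_j=\frac1n\sum_{p=1}^n\partial_jf(O_p),\qquad \hat v_j=(\hat G+\lambda I)^{-1}\hat m_j.\]
This ridge regression gives each unit a score without using the assignment. The statistic is
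\[T=n^{-1/2}\sum_{p,j}S_{p,j}\,\hat v_j'f(O_p).\]
Let $p_0$ be the randomization $p$-value of $|T|$, obtained by redrawing $S_1,\dots,S_n$ with the $O_p$ held fixed.

\textbf{Table tests.} For $k\ge1$, cut each coordinate of $X$ and $Y$ at the multiples of $2^{-k}$ in $[-k,k]$, and separate the values of $R$. This gives nested finite partitions $\mathcal P_k$ that generate the Borel sets. Let $n_{A,s}$ count the blocks with $O_p\in A$ and $S_p=s$, and let $n_A=\sum_sn_{A,s}$. Let $p_k$ be the randomization $p$-value of
\[T_k=\sum_{A\in\mathcal P_k}\sum_{s\in\cS}n_{A,s}\log\frac{Mn_{A,s}}{n_A}.\]

\textbf{Combined test.} With $\gamma_n=1/\log(n+2)$, reject if
\[p_0\le(1-\gamma_n)\alpha\qquad\text{or}\qquad p_k\le2^{-k}\gamma_n\alpha\ \text{ for some }1\le k\le n.\]
No population quantity enters this rule.

\subsection{Power as a function of the level and the alternative}

For an alternative $Q$ let $L_s=M\,Q(S=s\mid O)$, so that $\av{L_s}=1$. Let $w_u(x)=\av{x_s^u}^{1/u}$ be the power mean, with $w_0$ the geometric mean. Define
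\[\chi^2=E\|L-1\|^2,\qquad c_u=E\,w_u(L),\qquad \cE_Q(u)=\frac{-\log c_u}{1-u}\quad(0<u<1).\]
Up to scaling, $\cE_Q$ is Gallager's function for the channel from $S$ to $O$. We say that $Q$ has \emph{overlap} if $c_0>0$. For pairs this means that the outcomes do not always reveal the assignment. Under constant effects $L=1$ on $\{R=0\}$, so $c_0\ge P(R=0)$ for every $\tau$.

Let $Q^k$ be $Q$ with $O$ replaced by its cell in $\mathcal P_k$, and let $\chi_k^2$ be its value of $\chi^2$. Throughout, $\beta$ is a type II error and
\[a=\log(1/\alpha),\qquad b=\log(1/\beta).\]

\textbf{Proposition 1 (Any valid test).} Let $c_0\ge\pi>0$ and $\alpha+\beta\le1-\eta$, where $\eta>0$. Suppose a valid level-$\alpha$ test on $n$ blocks has type II error at most $\beta$ at $Q$. Then for some $u\in(0,1)$,
\[\frac{(a-\rho)_+}{u}+\frac{(b-\rho)_+}{1-u}\le n\,\cE_Q(u),\qquad \rho=C\bigl(1+\sqrt{n\chi^2}\bigr),\]
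where $C$ depends only on $(\eta,\pi,M)$.

\emph{Proof.} Appendix A.2.

\textbf{Proposition 2 (Table tests).} Let $u,\zeta\in(0,1)$ and $\rho_k=M|\mathcal P_k|\log\{2/(1-\zeta)\}$. The test that rejects when $p_k\le\alpha$ has type II error at most $\beta$ at $Q$ if
\[\frac{a+\rho_k}{u}+\frac{b+\rho_k}{1-u}\le\zeta n\,\cE_{Q^k}(u).\]

\emph{Proof.} Appendix A.3.

These bounds match when $n\chi^2$ is large. The score test covers the remaining range. Its polynomial error rate ensures that no gap is left between the two.

\textbf{Proposition 3 (Score test).} Assume constant effects. If $J<\infty$, there are $I_n\to J$ and $\epsilon_n=O(n^{-1/10})$ such that, for all $\alpha\in(\epsilon_n,1)$ and $|\tau|\le n^{-1/2}\log n$,
\[\Pr(p_0\le\alpha)\ge\Pi_{\alpha-\epsilon_n}\bigl(\tau\sqrt{nI_n}/2\bigr)-\epsilon_n.\]
If $J=\infty$, then $p_0\to0$ in probability at $\tau=h/\sqrt n$ for every $h\ne0$.

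\emph{Proof.} Appendix A.5.

\section{Results and Discussion}

\subsection{Illustration}

We first measure what linear weighting loses in the model for which it was designed.

\textbf{Proposition 4 (The weighted procedure).} In the HS model:

(a) $J\ge J_{\rm lin}$, with equality if and only if $F$ is bivariate normal.

(b) If $J<\infty$, the smallest asymptotic variance of a regular estimator of $\tau$ is $4/(nJ)$. It is attained without knowledge of $F$.

(c) Fix $\tau>0$ and $\alpha<1/2$. Let $w^*$ be the oracle weight on complete pairs and $\Delta$ the treated-minus-control difference in a complete pair. The oracle weighted test has type II error at least $\{(1-q)^2-o(1)\}\Pr(\Delta\le-n\tau/w^*)$.

\emph{Proof.} Appendix A.6.

Thus the efficiency conjecture of HS fails for every non-normal $F$ with finite information. By (a) and Proposition 3, the local power of the combined test is at least that of the weighted test, and hence of both $t$-tests, for every $F$ in their model.

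For example, let $F$ be bivariate $t$ with three degrees of freedom. In dimension $k$, its location information is $3(3+k)/(5+k)$ times the inverse covariance matrix (Lange, Little and Taylor 1989). Hence $2\le J/J_{\rm lin}\le15/7$, and for small effects the weighted test needs at least twice as many pairs. At a fixed effect, its type II error is at least of order $n^{-3}$. That of the combined test is exponentially small, by Proposition 2.

\subsection{The combined test is well sized}

\textbf{Proposition 5 (Exact size control).} If $(O_1,\dots,O_n)$ is independent of the assignments, the combined test rejects with probability at most $\alpha$. This holds for every $n$, conditionally on the outcomes and the attrition pattern.

\emph{Proof.} Appendix A.7.

\subsection{The combined test matches every competitor at all levels and effect sizes}

Fix $\eta\in(0,1)$. A \emph{competitor} at $(n,\alpha,Q)$ is a valid level-$\alpha$ test that uses at most $(1-\eta)n$ blocks and has power at least $\alpha+\eta$ at $Q$. It may be chosen with full knowledge of $Q$.

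\textbf{Proposition 6 (Uniform dominance).}

(a) Assume constant effects and $J<\infty$. There is an $n_0=n_0(P,\cS,\eta)$ such that, for all $n\ge n_0$, all $\alpha\in(0,1)$ and all $\tau\in\mathbb R$, the combined test on $n$ blocks is at least as powerful at $Q_\tau$ as every symmetric competitor.

(b) Let $Q$ be any alternative with overlap. There is an $n_0=n_0(Q,\eta)$ such that, for all $n\ge n_0$ and all $\alpha\in(0,1)$, the combined test on $n$ blocks is at least as powerful at $Q$ as every competitor.

(c) For $Q$ as in (b), let $\min(\alpha,\beta)\to0$ with $\alpha+\beta\le1-\eta$. To reach power $1-\beta$, the best valid test and the combined test both need $(1+o(1))N_Q$ blocks, where
\[N_Q=\inf_{0<u<1}\frac1{\cE_Q(u)}\left(\frac au+\frac b{1-u}\right).\]

\emph{Proof.} Appendix A.8.

\textbf{Remark (Uniformity).} Part (a) has no additive error. If a competitor misses the effect with probability $e^{-\sqrt n}$, the combined test misses it no more often. Full efficiency in the Pitman, intermediate, Bahadur, Hodges--Lehmann and Chernoff senses follows by taking particular sequences $(\alpha,\beta,\tau)$. The proof uses symmetry only when $n\tau^2$ stays bounded.

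\textbf{Remark (Heterogeneity).} Part (a) allows competitors that use pair-specific variances and correlations recorded in $X$. It therefore gives the extension conjectured by HS when these quantities are i.i.d.\ across pairs. Parts (b) and (c) also allow discrete outcomes and arbitrary heterogeneous effects.

\section{Comparison of pair designs with larger strata}

Let blocks be strata of even size $K\ge4$. The stratified design $\cS_K$ consists of all assignments that treat half the units. A matching $\mathcal M$ of the $K$ positions gives the pair design $\cS_{\mathcal M}\subset\cS_K$. We apply the combined test to whole blocks, so it can use outcomes from neighboring pairs.

In the \emph{nested normal model}, an untreated outcome is the sum of a stratum effect, a pair effect and nondegenerate noise. These are independent normal variables, with one variance for each of the three types. Units are lost independently with probability $q\in(0,1)$.

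\textbf{Proposition 7 (Pairs versus larger strata).} Assume constant effects and $J(\cS_K)<\infty$.

(a) Some matching satisfies $J(\cS_{\mathcal M})\ge J(\cS_K)$. In the nested normal model, the matching of units that share a pair effect does so for every $q$.

(b) For any such matching and any $\eta\in(0,1)$, there are $n_0$ and $\tau_0>0$ with the following property. For all $n\ge n_0$, all $\alpha$ and all $|\tau|\le\tau_0$, the combined test under $\cS_{\mathcal M}$ is at least as powerful as every symmetric competitor under $\cS_K$.

(c) The weighted procedure of HS has no such guarantee. In the nested normal model without pair effects, the stratum fixed-effects estimator under $\cS_K$ has smaller asymptotic variance than the weighted estimator under pairing if and only if
\[r>\frac{1+q+\dots+q^{K-2}}{K-1}.\]

\emph{Proof.} Appendix A.9.

For $K=4$ the threshold exceeds $1/3$. The simulation of HS, which favors pairs, has $r\approx0.25$.

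\textbf{Remark (Large effects).} The restriction on $\tau$ in (b) cannot be removed. Take $K=4$ and $\alpha=5^{-n}$. Under pairing $L\le4$, so every valid test has power at most $(4/5)^n$. Under $\cS_4$, with little attrition and large $k$ and $\tau$, the cell in $\mathcal P_k$ nearly always reveals $S$. The mutual information $\cE_{Q^k}(1-)$ is then close to $\log6$. For small $\eta$, Proposition 2 gives power tending to one with $(1-\eta)n$ strata.

\section{Conclusion and discussion}

One randomization test, specified in advance, needs asymptotically no more pairs than the best symmetric test tailored to the population, the effect and the level. For small effects, attrition gives larger strata no advantage over a suitable pairing.

The results have limits. They concern the sharp null, and we make no claim about the null of a zero average effect. The threshold $n_0$ depends on the population and is not explicit. The tuning constants were chosen for the proofs, and we have not studied small samples. When $J=\infty$, we obtain local power one and dominance at each fixed effect, but no uniformity in $\tau$.

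\section*{References}
{\small
Agrawal, R. 2020. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66.

Amro, L., and M. Pauly. 2017. Permuting incomplete paired data: a novel exact and asymptotic correct randomization test. \emph{J. Stat. Comput. Simul.} 87.

Athey, S., P. Bickel, A. Chen, G. Imbens and M. Pollmann. 2023. Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B} 85.

Bahadur, R. R., and M. Raghavachari. 1972. Some asymptotic properties of likelihood ratios on general sample spaces. \emph{Proc. Sixth Berkeley Symp.} 1.

Bai, Y. 2022. Optimality of matched-pair designs in randomized controlled trials. \emph{Amer. Econ. Rev.} 112.

Bai, Y., M. H. Hsieh, J. Liu and M. Tabord-Meehan. 2024. Revisiting the analysis of matched-pair and stratified experiments in the presence of attrition. \emph{J. Appl. Econometrics} 39.

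Berrett, T. B. 2024. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Bickel, P. J. 1982. On adaptive estimation. \emph{Ann. Statist.} 10.

Cox, D. D. 1985. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37.

Ducharme, G. R., and T. Ledwina. 2003. Efficient and adaptive nonparametric test for the two-sample problem. \emph{Ann. Statist.} 31.

Glennerster, R., and K. Takavarasha. 2013. \emph{Running Randomized Evaluations}. Princeton University Press.

H\'ajek, J. 1962. Asymptotically most powerful rank-order tests. \emph{Ann. Math. Statist.} 33.

He\ss, S., and P. W. Schmidt. 2026. Don't drop the singletons: efficient inference for pairwise experiments with independent attrition. arXiv:2608.18973.

Hoeffding, W. 1965. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36.

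Huber, P. J. 1981. \emph{Robust Statistics}. Wiley.

Hyv\"arinen, A. 2005. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6.

Kallenberg, W. C. M. 1983. Intermediate efficiency, theory and examples. \emph{Ann. Statist.} 11.

Lange, K., R. Little and J. Taylor. 1989. Robust statistical modeling using the $t$ distribution. \emph{J. Amer. Statist. Assoc.} 84.

Shannon, C., R. Gallager and E. Berlekamp. 1967. Lower bounds to error probability for coding on discrete memoryless channels, I. \emph{Inform. Control} 10.

Stone, C. J. 1975. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3.

Tomamichel, M., and M. Hayashi. 2018. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Trans. Inform. Theory} 64.

Tusn\'ady, G. 1977. On asymptotically optimal tests. \emph{Ann. Statist.} 5.

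van der Vaart, A. W. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.
}

\appendix
\section{Proofs}

\subsection{Regularity of the exponent}

\textbf{Lemma A.} Fix $\pi>0$ and consider all alternatives with $c_0\ge\pi$.

(i) The functions $\cE_Q/\chi^2$ are uniformly equicontinuous on $(0,1)$ and lie between two positive constants.

(ii) For each $\delta>0$ there is a $\delta'>0$ such that $\chi_k^2\ge(1-\delta')\chi^2$ implies $(1-\delta)\cE_Q\le\cE_{Q^k}\le\cE_Q$.

\textbf{Step 1: A continuous ratio.} Let $\mathcal X=\{x\in[0,\infty)^{\cS}:\av{x_s}=1\}$. Put $W(u,x)=(1-w_u(x))/(1-u)$ for $u<1$ and $W(1,x)=\av{x_s\log x_s}$.

The function $w$ is continuous on $[0,1]\times\mathcal X$; at $u=0$ use monotonicity in $u$ and Dini's theorem. Also $w_1=1$, and $\partial w/\partial u$ is continuous on $[1/2,1]\times\mathcal X$. So $W$ is continuous. It is positive for $x\ne1$ by Jensen's inequality.

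Near $x=1$, $w$ and hence $W$ are jointly smooth in $(u,x)$. Taylor expansion gives $W=\|x-1\|^2/2+O(\|x-1\|^3)$ uniformly in $u$. Therefore
\[W(u,x)=\|x-1\|^2H(u,x),\]
where $H$ is positive and continuous on the compact set $[0,1]\times\mathcal X$, and $H(u,1)=1/2$.

\textbf{Step 2: Part (i).} We have $1-c_u=(1-u)EW(u,L)$ and
\begin{equation}\label{eq:E}
\cE_Q(u)=E\bigl[\|L-1\|^2H(u,L)\bigr]\cdot\frac{-\log c_u}{1-c_u}.
\end{equation}
Since $c_u\in[\pi,1]$, part (i) follows from uniform continuity of $H$ and $w$.

\textbf{Step 3: Part (ii).} The ratio for $Q^k$ is $L^k=E[L\mid\mathcal P_k]$, so $E\|L-L^k\|^2=\chi^2-\chi_k^2$. Concavity of $w_u$ gives $\cE_{Q^k}\le\cE_Q$. For each $\epsilon>0$, uniform continuity gives $|H(u,x)-H(u,y)|\le\epsilon+C_\epsilon\|x-y\|^2$. Moreover,
\[\bigl|\|x-1\|^2-\|y-1\|^2\bigr|\le\epsilon\|x-1\|^2+(1+1/\epsilon)\|x-y\|^2.\]
Hence $|EW(u,L)-EW(u,L^k)|\le C\epsilon\chi^2+C'_\epsilon(\chi^2-\chi_k^2)$. The difference $\cE_Q-\cE_{Q^k}$ is at most $1/\pi$ times this bound. Choose $\epsilon$ and then $\delta'$ small, and use (i). $\square$

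\subsection{Proof of Proposition 1}

\textbf{Step 1: A path from a null law to $Q$.} Let $P_*$ be the product of the two marginals of $Q$. For $u\in(0,1]$ define probability laws
\[dP_u=c_u^{-1}w_u(L)\,dP_*,\qquad d\widetilde Q_u=c_u^{-1}L_S^u\,w_u(L)^{1-u}\,dP_*.\]
Each $P_u$ is a null law, and $\widetilde Q_1=Q$. By bounded convergence, $\widetilde Q_u$ is continuous in total variation. As $u\to0$ it tends to the null law $c_0^{-1}w_0(L)\,dP_*$.

The rejection probability under $\widetilde Q_u$ thus moves continuously from at most $\alpha$ to at least $\alpha+\eta$. Fix $u\in(0,1)$ at which it equals $\alpha+\eta/2$. Under this law, rejection and acceptance both have probability at least $\eta/2$.

Put $\ell_s=\log(L_s/w_u(L))$, and let $E_u$ denote expectation under $\widetilde Q_u$. On $\{L_S>0\}$,
\[d\widetilde Q_u/dP_u=e^{u\ell_S},\qquad d\widetilde Q_u/dQ=e^{-(1-u)\ell_S}/c_u.\]
The corresponding relative entropies are $K_0=uE_u\ell_S\ge0$ and $K_1=-(1-u)E_u\ell_S-\log c_u\ge0$. They satisfy
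\begin{equation}\label{eq:K}
K_0/u+K_1/(1-u)=\cE_Q(u).
\end{equation}

\textbf{Step 2: A variance bound uniform in $u$.} We claim that, whenever $L_s>0$,
\[w_u(L)\,e^{u\ell_s}\ell_s^2\le C_M\|L-1\|^2.\]
If $\max_s|L_s-1|\le1/2$, this holds because $w_u(L)$ lies between the smallest and largest $L_s$. Otherwise $\|L-1\|^2\ge1/(4M)$, and it suffices to bound the left side by a constant.

Let $y=\max_s\ell_s\ge0$. Then $w_u(L)\le Me^{-y}$ and $\sum_se^{u\ell_s}=M$. If $\ell_s\ge0$, the left side is at most $M^2y^2e^{-y}$. If $\ell_s=-t<0$, the sum identity gives $e^{uy}\ge1+(1-e^{-ut})/M$, so $y\ge\min(t,1/u)/(4M)$. Since $t^2e^{-ut}\le\min(t,1/u)^2$, the left side is at most $16M^3y^2e^{-y}$. This proves the claim, and so $E_u\ell_S^2\le C_M\chi^2/\pi$.

\textbf{Step 3: Change of measure.} Let $t_n=2\{nC_M\chi^2/(\pi\eta)\}^{1/2}$. By Chebyshev's inequality under $\widetilde Q_u$, the sum of $\ell_S$ over blocks is within $t_n$ of its mean, except with probability at most $\eta/4$. Intersect this event with rejection and change measure to $P_u$. Then intersect it with acceptance and change measure to $Q$. We obtain
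\[\alpha\ge(\eta/4)e^{-nK_0-t_n},\qquad\beta\ge(\eta/4)e^{-nK_1-t_n}.\]
For $\rho\ge t_n+\log(4/\eta)$, it follows that $(a-\rho)_+\le nK_0$ and $(b-\rho)_+\le nK_1$. Now use \eqref{eq:K}. $\square$

\subsection{Proof of Proposition 2}

\textbf{Step 1: A multinomial bound.} Let $\hat\nu$ be the empirical law of $m$ draws from a law $\nu$ on $l$ points. Then
\begin{equation}\label{eq:mgf}
E\exp\{\zeta m\,\KL(\hat\nu\|\nu)\}\le\{2/(1-\zeta)\}^{l-1}.
\end{equation}
For $l=2$, integrate the Chernoff bound $\Pr(m\KL>x)\le2e^{-x}$. For larger $l$, condition on the first count, apply the chain rule and use induction. Agrawal (2020) proves a sharper version.

Under re-randomization, $T_k$ is a sum of independent terms of this form, one for each cell. Hence $p_k\le e^{\rho_k-\zeta T_k}$, and acceptance implies $\zeta T_k<a+\rho_k$.

\textbf{Step 2: Acceptance forces a large deviation.} Let $\hat Q$ be the empirical law of the table. Let $\hat E$ be the empirical average over cells, and use the subscript $O$ for cell marginals. The chain rule and two applications of Jensen's inequality give
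\begin{align*}
(1-u)\frac{T_k}n+u\KL(\hat Q\|Q^k)
&=u\KL(\hat Q_O\|Q^k_O)+\hat E\sum_s\hat Q(s\mid A)\log\frac{M\hat Q(s\mid A)}{(L^k_s)^u}\\
&\ge u\bigl\{\KL(\hat Q_O\|Q^k_O)-\hat E\log w_u(L^k)\bigr\}\\
&\ge-u\log Ew_u(L^k)=u(1-u)\cE_{Q^k}(u).
\end{align*}
Under the stated condition, acceptance therefore implies $\zeta n\KL(\hat Q\|Q^k)>b+\rho_k$. By \eqref{eq:mgf}, this has probability at most $\beta$. $\square$

\subsection{Constant effects}

From now on $\theta=\tau/2$. Let $P_{s,\theta}$ be the law of $(X,R,U+\theta R\circ s)$. It is the law of $O$ given $S=s$ after $\theta R$ is subtracted from the outcomes. This recentering changes neither $\chi^2$ nor $\cE_Q$.

\textbf{Lemma B.} Suppose $J<\infty$.

(i) The family $P_{s,\theta}$ is differentiable in quadratic mean at $\theta=0$. Its score satisfies $\psi_{-s}=-\psi_s$, $E\psi_s^2=J_s$ and $E\,\partial_sg=E\,g\psi_s$.

(ii) As $\tau\to0$, $\chi^2/\theta^2\to J$ and $\cE_{Q_\tau}(u)/\theta^2\to J/2$ uniformly in $u$.

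(iii) $\inf_{\tau\ne0}\chi_k^2/\chi^2\to1$ as $k\to\infty$. Also, $\chi^2$ is bounded away from zero outside any neighborhood of $\tau=0$.

\textbf{Part (i).} This is the standard argument for location families. The Riesz theorem gives $\psi_s$ with the stated identities, and $\psi_s=0$ on $\{R=0\}$. On $\{R\ne0\}$, condition on $X$, $R$ and the component of $U$ orthogonal to $R\circ s$.

Testing against product functions shows that almost every conditional law of the remaining coordinate has distributional derivative $-\psi_s$ times itself. It therefore has an absolutely continuous density $\xi$, and $\sqrt\xi$ has weak derivative $-\psi_s\sqrt\xi/2\in L^2$. The difference quotients of $\sqrt\xi$ converge in $L^2$, with norms bounded by that of the derivative. Integrate over the conditioning variables.

\textbf{Part (ii).} Along a sequence $\theta\to0$, take densities $\xi_s$ of $P_{s,\theta}$ and $\xi$ of $P$ with respect to a common measure. Put $\bar\xi=\av{\xi_s}$. Then $\chi^2=\int\Psi$, where
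\[\Psi=\av{(\xi_s-\bar\xi)^2}/\bar\xi\le C_M\av{(\sqrt{\xi_s}-\sqrt\xi)^2}.\]
By (i), the right side divided by $\theta^2$ converges in $L^1$, to a limit that vanishes where $\xi=0$. Along a subsequence, $(L_s-1)/\theta\to\psi_s$ almost everywhere on $\{\xi>0\}$, because $\av{\psi_s}=0$. Generalized dominated convergence gives
\[\theta^{-2}\int\Psi\to J,\qquad\theta^{-2}\int\Psi\,\sup_u|H(u,L)-\tfrac12|\to0.\]
Now apply \eqref{eq:E}.

\textbf{Part (iii).} The ratio $\chi_k^2/\chi^2$ increases with $k$. By compactness of $[-\infty,\infty]$, it suffices to show that
\begin{equation}\label{eq:dini}
\lim_{k\to\infty}\liminf_{\tau\to\tau_*}\chi_k^2/\chi^2=1\qquad\text{for each }\tau_*\in[-\infty,\infty].
\end{equation}
By (i) and translation, $P_{s,\theta}$ is continuous in total variation at every $\theta$. Retained outcomes therefore have no atoms, and cell probabilities are continuous in $\tau$. Also $\Psi$ is a Lipschitz function of $(\xi_s)$. So $\chi^2$ and $\chi_k^2$ are continuous in $\tau$.

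If $0<|\tau_*|<\infty$, then $\chi^2>0$ at $\tau_*$, because $E\sum_jS_j\arctan Y_j\ne0$. Martingale convergence gives \eqref{eq:dini}.

Let $\tau_*=0$. For a cell $A$, let $A_\theta$ be $A$ with outcomes shifted by $-\theta R$. By (i),
\[Q_\tau(A\mid s)=P(A_\theta)+\theta\int_{A_\theta}\psi_s\,dP+o(\theta).\]
Since $1_{A_\theta}\to1_A$ almost surely, $Q_\tau(A\mid s)-Q_\tau(A)=\theta\int_A\psi_s\,dP+o(\theta)$. Summing over the cells with $P(A)>0$ gives
\[\liminf_{\tau\to0}\chi_k^2/\theta^2\ge\av{E(E[\psi_s\mid\mathcal P_k])^2}.\]
The right side tends to $J$, so (ii) gives \eqref{eq:dini}.

Let $|\tau_*|=\infty$. Write $\chi_*^2>0$ for the value of $\chi^2$ when the observation is $(R,R\circ S)$. Given this observation, $O$ is independent of $S$, so $\chi^2\le\chi_*^2$ by Jensen's inequality. Now guess that a retained unit is treated exactly when its outcome lies in an unbounded interval of $\mathcal P_k$. This guess recovers $R\circ S$ with probability tending to one as first $|\tau|\to\infty$ and then $k\to\infty$. Jensen's inequality and continuity of $\Psi$ give $\lim_k\liminf_\tau\chi_k^2\ge\chi_*^2$. This proves \eqref{eq:dini}, and with continuity of $\chi^2$ also the last claim. $\square$

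\subsection{Proof of Proposition 3}

\textbf{Step 1: The population fit.} Define $G,m_j,v_j$ like $\hat G,\hat m_j,\hat v_j$, with expectations over $Z$ in place of averages. Put $m_s=\sum_js_jm_j$, $v_s=\sum_js_jv_j$ and $g_s=v_s'f$. Then $|v_s|\le1/\lambda$. Let
\[J_n=\av{m_s'v_s}=\av{\max_v\{2m_s'v-v'Gv-\lambda|v|^2\}},\qquad V_n=\av{Eg_s(Z)^2}\le J_n.\]
Each $g$ in the definition of $J$ is, together with its gradient, a bounded pointwise limit of trigonometric polynomials with rational frequencies. To see this, cut off smoothly, extend periodically and take Fej\'er means. Hence $J_n\to J$.

If $J<\infty$, Lemma B(i) gives $J-J_n\ge\av{E(g_s-\psi_s)^2}$. So $g_s\to\psi_s$ in $L^2(P)$ and $V_n\to J$.

\textbf{Step 2: Estimation error.} All bounds below are uniform in $|\tau|\le n^{-1/2}\log n$. The averages $\hat G$ and $\hat m_j$ have bias $O(|\tau|)$ and total variance at most $1/n$. The vector $n^{-1/2}\sum_pS_{p,j}f(O_p)$ has a mean of norm at most $\log n$ and total variance at most one.

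By Chebyshev's inequality, outside an event of probability $O(n^{-1/5})$, the errors of $\hat G$ and $\hat m_j$ are $O(n^{-2/5})$ and this vector is $O(n^{1/10})$. Then $|\hat v_j-v_j|=O(n^{-2/5}\lambda^{-2})=O(n^{-1/5})$. Let $\hat V$ be the randomization variance of $T$, and let $T^\circ=n^{-1/2}\sum_pg_{S_p}(O_p)$. It follows that
\begin{equation}\label{eq:T}
T=T^\circ+O(n^{-1/10}),\qquad\hat V=V_n+O(n^{-1/10}).
\end{equation}

\textbf{Step 3: Mean and variance.} Taylor's theorem gives
\[g_S(O)=g_S(Z)+\theta\sum_j\partial_jg_S(Z)+\theta\,\partial_Sg_S(Z)+O(\tau^2/\lambda).\]
The first two terms are odd in $S$ and have mean zero. The third has mean $\theta J_n$. So $T^\circ$ has mean $\sqrt n\theta J_n+O(n^{-1/10})$ and variance $V_n+O(n^{-1/10})$.

\textbf{Step 4: Power.} If $J=\infty$ and $\tau=h/\sqrt n$, Chebyshev's inequality gives $p_0\le\hat V/T^2=O_p(1/J_n)\to0$.

Let $J<\infty$. The summands are bounded by $1/\lambda$ and $V_n\to J$. The Berry--Esseen theorem therefore applies to $T^\circ$ and, on the event \eqref{eq:T}, to the randomization law of $T$. Each error is $O(n^{-2/5})$. On that event,
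\[p_0=2\Phi\bigl(-|T^\circ|/\sqrt{V_n}\bigr)+O(n^{-1/10}).\]
The law of $T^\circ/\sqrt{V_n}$ is within Kolmogorov distance $O(n^{-1/10})$ of $N(\theta\sqrt{nI_n},1)$, where $I_n=J_n^2/V_n\to J$. The bound follows. $\square$

\subsection{Proof of Proposition 4}

\textbf{Part (a).} Let $s=(1,-1)$. Define $g^*=(U_1-U_2)/\{\sigma^2(1-r)\}$ on complete pairs, $g^*=s_j(U_j-EY_j(0))/\sigma^2$ when only unit $j$ is retained, and $g^*=0$ otherwise. Then $E\,\partial_sg^*=Eg^{*2}=J_{\rm lin}$.

We may assume $J<\infty$. Smooth truncation extends the identity in Lemma B(i) to $g^*$, so $J-J_{\rm lin}=E(\psi_s-g^*)^2$. For normal $F$, integration by parts shows that $J<\infty$ and $\psi_s=g^*$.

Conversely, suppose $\psi_s=g^*$, and apply that identity to complex exponentials. On singletons it shows that the marginal of $F$ is normal. On complete pairs it shows that the characteristic function $\phi(x,y)$ of $(U_1-U_2,U_1+U_2)$ satisfies $\partial\phi/\partial x=-2\sigma^2(1-r)x\phi$. So the difference is normal and independent of the sum. Sum and difference add to $2U_1$, so the characteristic function of the sum is a ratio of two normal ones. The sum is thus normal, and so is $F$.

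\textbf{Part (b).} Consider the submodel in which $O$ has law $P_{s,\tau/2}$ given $S=s$. It has information $J/4$ for $\tau$. The convolution theorem (van der Vaart 1998, Theorem 8.8) bounds the asymptotic variance of a regular estimator below by $4/(nJ)$.

For attainment, round the difference in means to the grid $n^{-1/2}\mathbb Z$ and call it $\tilde\tau$. Compute $T$ and $\hat V$ from $Y-\tilde\tau R\circ D$, and set $\hat\tau=\tilde\tau+2T/(\sqrt n\hat V)$. For a deterministic residual effect $h_n/\sqrt n$ with $h_n$ bounded, Appendix A.5 gives
\[T=n^{-1/2}\sum_p\psi_{S_p}(Z_p)+h_nJ/2+o_p(1),\qquad\hat V=J+o_p(1).\]
With arbitrarily high probability $\tilde\tau$ takes one of boundedly many values, so we may substitute $h_n=\sqrt n(\tau-\tilde\tau)$. Thus, along any sequence of true effects,
\[\sqrt n(\hat\tau-\tau)=\frac2{J\sqrt n}\sum_p\psi_{S_p}(Z_p)+o_p(1)\Rightarrow N(0,4/J).\]
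Since $E[\psi_S(Z)\mid Z]=0$, Le Cam's third lemma shows that local perturbations of $P$ leave the limit unchanged. So $\hat\tau$ is regular.

\textbf{Part (c).} Condition on pair 1 being complete. The statistic is $w^*\Delta_1/m+T'$, where $m\le n$ counts complete pairs. The remainder $T'$ is independent of $\Delta_1$ and tends to $\tau$ in probability.

Suppose $\Delta_1\le-n\tau/w^*$ and $0\le T'\le2\tau$. The absolute statistic is then at most $w^*|\Delta_1|/m$. Under re-randomization, the term of pair 1 agrees in sign with the remainder with probability at least one half. So the $p$-value is at least one half. $\square$

\subsection{Proof of Proposition 5}

Given the $O_p$, the actual assignment has the same law as a redrawn one. Hence $\Pr(p_k\le x\mid O_1,\dots,O_n)\le x$ for all $k\ge0$. The thresholds of the combined test sum to at most $\alpha$. $\square$

\subsection{Proof of Proposition 6}

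\textbf{Step 1: Strong signals.} Consider a family of alternatives on which $c_0\ge\pi>0$ and $\chi_k^2/\chi^2\to1$ uniformly. Take any sequence of $(Q,\alpha,\beta,u)$, indexed by $n\to\infty$, with $Q$ in this family, $n\chi^2\ge\sqrt{\log n}$, and
\begin{equation}\label{eq:main}
\frac{(a-\rho)_+}u+\frac{(b-\rho)_+}{1-u}\le(1-\eta+o(1))\,n\,\cE_Q(u),\qquad0\le\rho=o(n\chi^2).
\end{equation}
We show that eventually the combined test has type II error at most $\beta$, and $N_Q\le n$.

Put $\zeta=1-\eta/4$ and $u'=(u+\kappa)/(1+2\kappa)$, so that $|u'-u|\le\kappa$. By Lemma A we can fix $\kappa\in(0,\eta/8]$ and $k$, independently of $(Q,u)$, such that
\[\cE_{Q^k}(u')\ge(1-\eta/4)\,\cE_Q(u).\]
The $k$th table test is run at level $e^{-a'}$, where $a'=a+\log(2^k/\gamma_n)$. The quantities $a'-a$, $\rho_k$ and $\rho$ are all $o(n\chi^2)$. Also $1/u'\le(1+2\kappa)\min(1/u,1/\kappa)$, and likewise for $1-u'$. Hence
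\[\frac{a'+\rho_k}{u'}+\frac{b+\rho_k}{1-u'}\le(1+2\kappa)(1-\eta)\,n\,\cE_Q(u)+o(n\chi^2).\]
Here $(1+2\kappa)(1-\eta)\le1-3\eta/4$, and $\cE_Q/\chi^2$ is bounded below. So the right side is eventually at most
\[(1-\eta/2)\,n\,\cE_Q(u)\le\zeta n\,\cE_{Q^k}(u').\]
Proposition 2 gives the first claim, and $\cE_{Q^k}\le\cE_Q$ gives the second.

\textbf{Step 2: Parts (b) and (c).} A single alternative has $\chi_k^2\to\chi^2>0$ by martingale convergence. A competitor may ignore blocks, so assume it has $n_1=\lfloor(1-\eta)n\rfloor$ of them. By Proposition 1, its type II error $\beta$ is positive and satisfies \eqref{eq:main}. Step 1 thus excludes any sequence of counterexamples to (b) with $n\to\infty$.

For (c), fix a small $\eta'>0$ and use it in place of $\eta$ in Step 1. Both $N_Q$ and the least sample size $n_*$ of a valid test diverge, the latter by Proposition 1. That proposition also gives \eqref{eq:main} at $n=\lceil n_*/(1-\eta')\rceil$, so eventually $N_Q\le\lceil n_*/(1-\eta')\rceil$. Conversely, every $n>N_Q/(1-\eta')$ satisfies \eqref{eq:main} with $\rho=0$ for some $u$. Eventually the combined test, which is valid, succeeds at all these $n$. Let $\eta'\to0$.

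\textbf{Step 3: Reduction of part (a).} Suppose (a) fails along a sequence $n\to\infty$, with varying $\alpha$, $\tau$ and competitors on $n_1$ blocks. Let $\beta$ be the competitor's type II error. Its power exceeds $\alpha$, so $\tau\ne0$.

By Lemma B(iii) and $c_0\ge P(R=0)$, Step 1 applies to the family $\{Q_\tau:\tau\ne0\}$. With Proposition 1, it excludes any subsequence on which $n\chi^2\ge\sqrt{\log n}$. So eventually $n\chi^2<\sqrt{\log n}$. Lemma B then gives $\tau\to0$ and
\[\mu^2:=n\theta^2J\sim n\chi^2=O(\sqrt{\log n}).\]
In particular, Proposition 3 applies. Pass to a subsequence on which $\mu\ge0$ either diverges or converges.

\textbf{Step 4: Slowly diverging signals.} Let $\mu\to\infty$. Use Proposition 1, Lemma B(ii) and the inequality $x/u+y/(1-u)\ge(\sqrt x+\sqrt y)^2$. Since $\rho=O(\mu)$, they give
\[\sqrt{2a}+\sqrt{2b}\le\bigl(\sqrt{1-\eta}+o(1)\bigr)\mu.\]
So $a$ and $b$ are $O(\sqrt{\log n})$, and $\epsilon_n=o(\min(\alpha,\beta))$. Eventually $(1-\gamma_n)\alpha-\epsilon_n\ge\alpha/2$. Also $z_{\alpha/4}\le\sqrt{2a}+2$. By Proposition 3, the type II error of the combined test is eventually at most
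\[\Phi\bigl(\sqrt{2a}+2-(1-o(1))\mu\bigr)+\epsilon_n\le\Phi(-\sqrt{2b})+\epsilon_n\le\beta/2+\epsilon_n\le\beta.\]
This is a contradiction.

\textbf{Step 5: Bounded signals.} Let $\mu\to\mu_*<\infty$ and, along a further subsequence, $\alpha\to\alpha_*\le1-\eta$. Put $\mu_1=\sqrt{1-\eta}\,\mu_*$.

After recentering by $\theta R$, the competitor is a symmetric level-$\alpha$ test of $\theta=0$ in the model $P_{S,\theta}$. Reversing the labels changes $\theta$ to $-\theta$, so its power is the same at both. Differentiability in quadratic mean implies local asymptotic normality and contiguity (van der Vaart 1998, Theorem 7.2). The average of the two likelihood ratios is therefore
\[e^{-\mu_1^2/2}\cosh(\mu_1W_n)+o_{L^1}(1),\qquad W_n\Rightarrow N(0,1)\text{ under the null}.\]
By the Neyman--Pearson lemma, the competitor's limiting power is at most $\Pi_{\alpha_*}(\mu_1)$, with $\Pi_0=0$. It is also at least $\alpha_*+\eta$, which forces $\alpha_*>0$ and $\mu_*>0$. By Proposition 3, the combined test has limiting power at least $\Pi_{\alpha_*}(\mu_*)>\Pi_{\alpha_*}(\mu_1)$. This contradiction proves (a). $\square$

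\subsection{Proof of Proposition 7}

\textbf{Part (a).} As in Bai (2022), choosing a uniform matching and randomizing within its pairs gives the uniform law on $\cS_K$. Since $J=\av{J_s}$, the value $J(\cS_K)$ is the average of $J(\cS_{\mathcal M})$ over matchings. This proves the first claim.

In the nested model, write $Y_i(0)=\Theta_i+e_i$ and scale so that the noise $e_i$ has variance one. Let $\Gamma$ be the conditional covariance matrix of $\Theta$ given $Z$; it depends only on $R$. Integration by parts gives $\psi_s=\sum_is_iR_iE[e_i\mid Z]$, so
\[J_s=\sum_{i,k}s_is_k\,E\bigl[R_iR_k(1\{i=k\}-\Gamma_{ik})\bigr].\]
Let $j$ be the partner of $i$, and let $k$ belong to another pair. By symmetry,
\[J(\cS_{\mathcal M})-J(\cS_K)=\frac{K(K-2)}{K-1}\,E\bigl[R_i(R_j\Gamma_{ij}-R_k\Gamma_{ik})\bigr].\]
We have $\Theta_i=\Theta_j$. Given $Z$ and the stratum effect, $\Theta_i$ and $\Theta_k$ are independent. Given $Z$, the regression slope of either one on the stratum effect, and the reverse slope, is a precision weight in $[0,1]$. Hence $0\le\Gamma_{ik}\le\min(\Gamma_{ii},\Gamma_{kk})$ for every retention pattern.

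Fix $R_i=1$ and the retention of all units other than $j$ and $k$. If both are retained, the contribution is $\Gamma_{ii}-\Gamma_{ik}\ge0$. The two patterns that retain exactly one are equally likely. With $\Gamma$ computed when neither is retained, their contributions sum to
\[\frac{\Gamma_{ii}}{1+\Gamma_{ii}}-\frac{\Gamma_{ik}}{1+\Gamma_{kk}}\ge0.\]

\textbf{Part (b).} If the claim fails, there are counterexamples with $n\to\infty$ and $\tau\to0$. By Lemma B(ii), the values of $\chi^2$ and $\cE(u)$ under $\cS_K$ are at most $1+o(1)$ times those under $\cS_{\mathcal M}$, uniformly in $u$. Proposition 1 for the competitor therefore gives the inequalities used in Steps 1 and 4 of Appendix A.8, in terms of the pair design. In Step 5, the competitor's $\mu_1$ can only be smaller. The same contradictions follow.

\textbf{Part (c).} Scale the noise to variance one, so that $\sigma^2(1-r)=1$. There are $nK/2$ pairs. Their contributions to the linearized weighted estimator are uncorrelated, because their coins are independent. Its asymptotic variance is thus $4/\{nK(1-q)(1-qr)\}$.

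The fixed-effects estimator has asymptotic variance $4/(nB)$, where $B$ is the expected sum of squared demeaned signs among the retained units of a stratum. Given $m\ge1$ retained units, the squared sum of their signs has mean $m(K-m)/(K-1)$. Therefore
\[B=\frac{K\,E(m-1)_+}{K-1}=K\left(1-q-\frac{q-q^K}{K-1}\right).\]
The inequality $B>K(1-q)(1-qr)$ is the stated condition on $r$. $\square$

\end{document}
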